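# Privacy: Relaxing the Definition meets Shrinking the Domain for Linear Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*— Machanavajjhala et al. proposed two remedies for the noise that differential privacy demands on a large domain: tolerate disclosures of small probability $\delta$, and shrink the domain. We show that for linear queries the two remedies have the same value. Fix any $d$ linear queries and any norm, measure expected error in the worst case over tables of all sizes, and let $\epsilon$ be bounded by a constant. If $0<\delta\le\min\{\epsilon^2,1/d^2,1/4\}$, then the optimal error of $(\epsilon,\delta)$-differential privacy equals, up to a constant factor, the optimal error of pure $\epsilon$-differential privacy on the hardest subdomain of at most $1/\delta$ cells.**

**Without the condition involving $d$, pure privacy on $k$ cells costs at most a factor $O(1+\log k/\log(1/\delta))$, and this is tight. In the same setting, probabilistic differential privacy as originally defined, with $\delta\le1/2$, gains at most a constant factor over pure privacy with parameter $\epsilon+\delta$. The main tool is Plünnecke's inequality for sumsets. We make no claim about running time.**

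## I. Introduction

Machanavajjhala, Kifer, Abowd, Gehrke and Vilhuber [1] set out to publish commuting patterns over eight million Census blocks under differential privacy [2]. They met two obstacles. The definition charged them for outputs that almost never occur, and noise had to be added throughout a huge domain. They answered the first with a failure probability $\delta$ and the second by making the domain smaller.

This raises a general question: for a given collection of statistics, how much accuracy does $\delta$ buy? We answer it up to a constant factor for every workload of linear queries and every norm, in the parameter ranges below. Linear queries include histograms, marginals, counts in regions and total commute distances. To our knowledge, earlier characterizations that cover all workloads concern $\ell_p$ norms and lose factors that grow with the number of queries, the domain size or $1/\delta$.

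Let $Q$ consist of $d$ queries on $k$ cells, and let $Q_S$ be its restriction to a set $S$ of cells. Write $\mathrm{err}_{\epsilon,\delta}$ for the optimal error under $(\epsilon,\delta)$-differential privacy [3], and $\mathrm{err}_\epsilon$ for the pure case. For bounded $\epsilon$ and $0<\delta\le\min\{\epsilon^2,d^{-2},1/4\}$, our main result is

$$\mathrm{err}_{\epsilon,\delta}(Q)\;\asymp\;\max_{|S|\le1/\delta}\mathrm{err}_\epsilon(Q_S)\;\asymp\;\frac1\epsilon\max_{|S|\le1/\delta}\sigma(Q_S). \tag{1}$$

Here $\sigma$ is a combinatorial quantity. It is the least radius of a finite set that at most doubles in size when we add to it all the changes that one person can cause in the answers.

As in [4] and the dense case of [5], error is taken in the worst case over tables of all sizes. Our lower bounds therefore apply to data-independent noise on tables of any size. They do not apply to algorithms that need to be accurate only on small tables.

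The difficulty is that a guarantee with a failure probability does not iterate well. Outside a rare event it controls all tables one step away from the true one, whereas pure privacy controls tables at every distance. We close this gap with Plünnecke's inequality [6], [7], which turns slow growth of a sumset in one step into slow growth in all steps.

Sections II and III give the definitions and the basic facts about additive noise. Section IV converts probabilistic privacy into pure privacy, and Section V proves (1). Section VI gives applications and examples, Section VII discusses related work, and Section VIII concludes.

Our contributions, all for bounded $\epsilon$ and the error measure above, are:

- the characterization (1) (Theorem 5.3);
- the tight bound $O(1+\log k/\log(1/\delta))$ on the cost of pure privacy when $\delta\le\min\{\epsilon^2,1/4\}$ (Theorem 5.1);
- a proof that the probabilistic definition of [1], with $\delta\le1/2$, gains only a constant factor over pure privacy with parameter $\epsilon+\delta$, whatever the domain size (Corollary 4.1).

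## II. Starting Point: Privacy Definitions

The domain is $[k]=\{1,\dots,k\}$. A *table* is a histogram $h\in\mathbb Z_{\ge0}^k$, and its number of rows is public. Two tables are *neighbors* if they differ by $e_i-e_j$, so that one worker has changed cells.

A *workload* is a matrix $Q\in\mathbb R^{d\times k}$ with columns $q_1,\dots,q_k$. Fix any norm on $\mathbb R^d$, with unit ball $B$. The set of *moves* and the *sensitivity* are

$$A=\{q_i-q_j: i,j\in[k]\},\qquad \Delta=\max_{a\in A}\|a\|.$$

Note that $A=-A$ and $0\in A$. We assume $\Delta>0$, since otherwise the answers can be published exactly.

An algorithm $\mathcal A$ produces an estimate of $Qh$, either directly or as a function of its output. Let $P_h$ be the law of the estimate. The *error* of $\mathcal A$ is $\sup_h\mathbb E_{y\sim P_h}\|y-Qh\|$, over tables of all sizes. Replacing $y$ by the closest answer vector of a table of the right size at most doubles the error. Our constant-factor results therefore also hold when the output must be synthetic data.

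*Definition 1 (Differential Privacy [2], [3]):* $\mathcal A$ is $(\epsilon,\delta)$-*differentially private* if $P_h(Y)\le e^\epsilon P_{h'}(Y)+\delta$ for all neighbors $h,h'$ and Borel sets $Y$. The infimum of the errors of such algorithms is $\mathrm{err}_{\epsilon,\delta}(Q)$. The case $\delta=0$ is *pure* privacy, with optimal error $\mathrm{err}_\epsilon(Q)$.

*Definition 2 (Probabilistic Differential Privacy [1]):* Let $\mathcal A$ have countably many outputs. An output $s$ is in the *disclosure set* of $h$ if $\Pr(\mathcal A(h_1)=s)>e^\epsilon\Pr(\mathcal A(h_2)=s)$ for some neighbors $h_1,h_2$, each of which is $h$ or a neighbor of $h$. The algorithm satisfies $(\epsilon,\delta)$-*pdp* if, on every $h$, it lands in the disclosure set of $h$ with probability at most $\delta$.

In Definition 2 a single exceptional event serves all neighbors at once. Later work often uses the same name for a weaker condition, with a separate event for each pair of tables (see [8]). We always mean the original definition.

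We write $|\mu|$ for the mass of a measure and $\mu\wedge\nu$ for the minimum of two measures. Our lower bounds use only the following property.

*Definition 3 (Overlap):* $\mathcal A$ has *overlap* $\tau$ if for every $h$ there is a measure $\kappa_h$ with $|\kappa_h|\ge\tau$ such that $\kappa_h\le P_{h'}$ whenever $h'$ is $h$ or a neighbor of $h$.

Pure privacy gives overlap $e^{-\epsilon}$. An $(\epsilon,\delta)$-pdp algorithm has overlap $e^{-\epsilon}(1-\delta)$: discard the disclosure set and multiply what remains by $e^{-\epsilon}$.

If the error is $\alpha$, and $P_h$ and $P_{h'}$ both dominate a measure of mass $\tau$, then the triangle inequality gives

$$\tau\,\|Qh-Qh'\|\le2\alpha. \tag{2}$$

Throughout, $0<\epsilon\le\bar\epsilon$ for a fixed $\bar\epsilon\ge1$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\bar\epsilon$. They never depend on the workload, the norm, $d$, $k$ or $\delta$.

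## III. Starting Point: Adding Noise

Let $T_a\mu$ denote the translate of a measure $\mu$ by the vector $a$.

*Definition 4 (Smooth Noise):* A random vector $Z$ with law $\mu$ is $(\epsilon,\delta)$-*smooth* if $T_a\mu(Y)\le e^\epsilon\mu(Y)+\delta$ for all $a\in A$ and Borel $Y$. It is $\epsilon$-*smooth* if this holds with $\delta=0$. Its *cost* is $\mathbb E\|Z\|$. The infimum of the costs of $\epsilon$-smooth noise is $N_\epsilon=N_\epsilon(Q)$.

Publishing $Qh+Z$ is then $(\epsilon,\delta)$-differentially private, with error equal to the cost. Since $A=-A$, an $(\epsilon,\delta)$-smooth law satisfies

$$|\mu\wedge e^\epsilon T_a\mu|\ge1-\delta\qquad(a\in A). \tag{3}$$

The density proportional to $\exp(-\epsilon\|z\|/\Delta)$ shows that $N_\epsilon\le d\Delta/\epsilon$.

We will average over large boxes of tables. Let $\Omega$ be the set of tables with $kL$ rows and $h_1,\dots,h_{k-1}\in\{1,\dots,L\}$. Let $\Omega^\circ$ consist of those with $h_1,\dots,h_{k-1}\in\{2,\dots,L-1\}$. For $h\in\Omega^\circ$, every $h+e_i-e_j$ lies in $\Omega$. Also $|\Omega^\circ|/|\Omega|\to1$ as $L\to\infty$.

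The first use of this is a standard reduction to additive noise (compare [9], [5]).

*Lemma 3.1:* If an $(\epsilon,\delta)$-differentially private algorithm has error $\alpha$, then for every $\delta_1>\delta$ there is $(\epsilon,\delta_1)$-smooth noise of cost at most $\alpha$.

*Proof:* Let $\mu_h=T_{-Qh}P_h$. For $h\in\Omega^\circ$, $v=e_i-e_j$ and $a=Qv$, privacy gives $T_a\mu_h(Y)\le e^\epsilon\mu_{h-v}(Y)+\delta$. Hence the average of $\mu_h$ over $\Omega$ is $(\epsilon,\ \delta+1-|\Omega^\circ|/|\Omega|)$-smooth. Take $L$ large. ∎

For sets, $E+A=\{z+a:z\in E,\ a\in A\}$. We write $jA$ for the $j$-fold sum $A+\dots+A$, with $0A=\{0\}$.

*Definition 5 (Growth Radius):*
$$\sigma(Q)=\inf\{r:\ \text{some finite nonempty }E\subseteq rB\text{ has }|E+A|\le2|E|\}.$$

If $|E+A|\le2|E|$ and $a$ is a longest move, then $E-a$, $E$ and $E+a$ are not pairwise disjoint. So two points of $E$ differ by $a$ or $2a$, and

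$$\Delta\le2\sigma(Q). \tag{4}$$

## IV. Revisiting the Privacy Definition

In this section we show that an accurate algorithm with large overlap yields a set that grows slowly in one step, and that any such set yields a pure algorithm.

### A. From One Step to All Steps

*Lemma 4.1:* Let $R\subseteq\mathbb R^d$ be Borel, $c>0$ and $\lambda\ge1$. Suppose that for every table $h$ there are measures $\nu_h,\mu_h$ such that

1) $\nu_h$ is concentrated on $Qh+R$;
2) $\nu_h\le\mu_{h'}$ whenever $h'$ is $h$ or a neighbor of $h$;
3) $c\le|\mu_h|\le1$ and $|\mu_h|\le\lambda|\nu_h|$.

Then for every $\lambda'>\lambda$ there is a finite nonempty $E\subseteq R$ with $|E+A|\le\lambda'|E|$.

*Proof:* By 3), for large $L$ we have $\sum_{\Omega}|\mu_h|<\lambda'\sum_{\Omega^\circ}|\nu_h|$. Take densities of these finitely many measures with respect to $\sum_\Omega\mu_h$. There is a point $y$ at which the densities satisfy 1) and 2), and at which $\sum_\Omega\mu_h(y)<\lambda'\sum_{\Omega^\circ}\nu_h(y)$. Define the finitely supported functions

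$$f(z)=\sum_{h\in\Omega^\circ:\ y-Qh=z}\nu_h(y),\qquad F(z)=\sum_{h\in\Omega:\ y-Qh=z}\mu_h(y).$$

Then $f$ vanishes outside $R$. For $v=e_i-e_j$, the map $h\mapsto h-v$ is an injection from $\Omega^\circ$ into $\Omega$. So 2) gives $f(z)\le F(z+a)$ for all $a\in A$.

The level sets $E_t=\{f>t\}$ therefore satisfy $E_t+A\subseteq\{F>t\}$, and

$$\int_0^\infty|E_t+A|\,dt\le\sum_zF(z)<\lambda'\sum_zf(z)=\lambda'\int_0^\infty|E_t|\,dt.$$

Hence $|E_t+A|<\lambda'|E_t|$ for some $t>0$. ∎

We use Plünnecke's inequality [6] in the form proved by Petridis [7], where one subset works for all $j$.

*Plünnecke's inequality:* Let $E$ and $A$ be finite nonempty subsets of an abelian group with $|E+A|\le\lambda|E|$. Let $X$ minimize $|X+A|/|X|$ among nonempty subsets of $E$. Then $|X+jA|\le\lambda^j|X|$ for all $j\ge0$.

Algorithm 1 applies the exponential mechanism [10] to the number of moves from $X$.

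> **Algorithm 1** Purify
> **Require:** finite nonempty $E$ with $|E+A|\le e^\theta|E|$, and $\theta,\gamma>0$
> 1. Choose a nonempty $X\subseteq E$ minimizing $|X+A|/|X|$.
> 2. For $z\in\bigcup_j(X+jA)$, let $J(z)$ be the least $j$ with $z\in X+jA$.
> 3. Draw $Z$ with $\Pr(Z=z)$ proportional to $e^{-(\theta+2\gamma)J(z)}$.
> 4. Return $Qh+Z$.

*Lemma 4.2:* The noise in Algorithm 1 is well defined and $(\theta+2\gamma)$-smooth, and $\mathbb E J(Z)\le\gamma^{-1}\ln(1+\theta/\gamma)$. In particular, if $E\subseteq rB$, then

$$N_{3\theta}\le r+\Delta/\theta. \tag{5}$$

*Proof:* The sets $X+jA$ are nested. For $s>\theta$, Plünnecke's inequality gives

$$\Phi(s):=\sum_ze^{-sJ(z)}=(1-e^{-s})\sum_{j\ge0}e^{-sj}|X+jA|\le|X|\,\frac{1-e^{-s}}{1-e^{-(s-\theta)}}\le|X|\,\frac{s}{s-\theta}.$$

The last step holds because $(1-e^{-x})/x$ is decreasing. So $Z$ is well defined. It is $(\theta+2\gamma)$-smooth because its support is invariant under moves and a move changes $J$ by at most one.

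Since $\Phi(s)\ge|X|$, we have $\mathbb Ee^{\gamma J(Z)}=\Phi(\theta+\gamma)/\Phi(\theta+2\gamma)\le1+\theta/\gamma$. Jensen's inequality gives the bound on $\mathbb EJ(Z)$. For (5), take $\gamma=\theta$ and use $\|Z\|\le r+\Delta J(Z)$. ∎

Our first theorem needs no norm. The set $R$ can be any description of the errors that the publisher considers representative.

*Theorem 4.1:* Suppose that an $(\epsilon,\delta)$-pdp algorithm returns, on every table $h$, an estimate in $Qh+R$ with probability at least $1-\beta$, where $R$ is Borel and $\delta+\beta<1$. Let $\theta>\epsilon+\ln\frac1{1-\delta-\beta}$ and $\gamma>0$. Then there is a pure $(\theta+2\gamma)$-differentially private algorithm whose error vector is a point of $R$ plus $J$ moves, where $\mathbb EJ\le\gamma^{-1}\ln(1+\theta/\gamma)$.

*Proof:* Let $\mu_h=P_h$. Let $\nu_h$ be $e^{-\epsilon}$ times the law of the estimate restricted to the event that it lies in $Qh+R$ and the output avoids the disclosure set. Apply Lemma 4.1 with $\lambda=e^\epsilon/(1-\delta-\beta)$ and $\lambda'=e^\theta$, and then Lemma 4.2. ∎

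As an illustration, take the values $\epsilon=8.6$ and $\delta=10^{-5}$ used in [1], together with $\beta=0.01$, $\theta=8.62$ and $\gamma=0.1$. Any algorithm meeting the hypothesis can be replaced by a pure one with parameter $8.82$. The added error is that of relocating fewer than 45 workers on average, however many blocks and queries there are.

### B. Changing the Privacy Parameter

Algorithm 1 increases $\epsilon$, and we would like to undo this. Multiplying the noise by a constant does not work, because the noise may be supported on a lattice. We fill the gaps in the lattice by adding independent copies.

*Lemma 4.3:* For every $\bar s\ge1$ and $0<s\le\bar s$, we have $N_s\asymp\sigma(Q)/s$, with constants depending only on $\bar s$.

*Proof:* Let $T=T_a$ for an arbitrary move $a$. A polynomial in $T$ applied to a convolution may be applied to any one of its factors. The noise we construct does not depend on $a$.

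*Step 1: for fixed $0<s<s'$, we have $N_s\le C(s,s')N_{s'}$.* Put $\lambda=e^{s'}$ and choose an integer $g$ with $\lambda^{1/g}<e^s$. The function $(\lambda^{1/g}-x)/(\lambda-x^g)$ extends to a positive continuous function on $[0,\lambda]$. Approximating it closely by a polynomial $p_1$ gives

$$e^s-x=p_0(x)+p_1(x)(\lambda-x^g),$$

with polynomials $p_0,p_1$ that are strictly positive on $[0,\lambda]$. By Bernstein's theorem (see [11]), every such polynomial is a nonnegative combination of products $x^i(\lambda-x)^j$. Let $\ell$ bound the exponents $j$ that occur. Both $g$ and $\ell$ depend only on $s$ and $s'$.

Let $Z_0,\dots,Z_\ell$ be independent copies of $s'$-smooth noise, and let $\omega$ be the law of $gZ_0+Z_1+\dots+Z_\ell$. The operator $\lambda-T^g$ maps the law of $gZ_0$ to a nonnegative measure, and $\lambda-T$ does the same for the law of each $Z_i$. Hence $p_0(T)\omega\ge0$ and $p_1(T)(\lambda-T^g)\omega\ge0$. So $(e^s-T)\omega\ge0$, and $N_s\le(g+\ell)N_{s'}$.

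*Step 2: small parameters.* Write $H(\eta)=N_{\ln(1+\eta)}$ and $\eta_0=1/144$. A $\ln(1+\eta)$-smooth law $\mu$ satisfies $-\eta\mu\le(T-1)\mu\le\eta\mu$.

Let $\eta\le\eta_0$ and $g=\lceil2\eta_0/\eta\rceil\le3\eta_0/\eta$, so that $4\eta g\le1/12$. Take independent $Z_0,Z_1,Z_2$, where $Z_0$ is $\ln(1+\eta_0)$-smooth and the other two are $\ln(1+4\eta)$-smooth. The law $\omega$ of $gZ_0+Z_1+Z_2$ satisfies

$$(T^g-1)\omega\le\eta_0\omega,\qquad-(T-1)^2\omega\le(4\eta)^2\omega,\qquad T^i\omega\le2\omega\quad(0\le i\le g).$$

Now use the finite-difference identity

$$g(T-1)=(T^g-1)-\sum_{i=0}^{g-2}(g-1-i)\,T^i(T-1)^2.$$

It gives $g(T-1)\omega\le(\eta_0+(4\eta g)^2)\omega\le2\eta_0\omega\le g\eta\,\omega$. Thus $H(\eta)\le gH(\eta_0)+2H(4\eta)$, and so

$$\eta H(\eta)\le3\eta_0H(\eta_0)+\tfrac12(4\eta)H(4\eta).$$

For $\eta_0<\eta\le4\eta_0$, monotonicity gives $\eta H(\eta)\le4\eta_0H(\eta_0)$. By induction, $\eta H(\eta)\le6\eta_0H(\eta_0)$ for all $\eta\le4\eta_0$. Together with Step 1 and monotonicity, this proves $sN_s\lesssim N_1$ for all $s\le\bar s$.

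Conversely, if $Z$ is $s$-smooth and $g=\lceil1/s\rceil$, then $Z/g$ is $gs$-smooth, and $gs\le\bar s+1$. By Step 1, $N_1\lesssim N_{\bar s+1}\le sN_s$.

*Step 3: $N_1\asymp\sigma(Q)$.* By (4) and (5), $N_{3\ln2}\le4\sigma(Q)$.

In the other direction, let $\mu$ be $\frac1{10}$-smooth with cost $\alpha$. Put $\mu_h=T_{Qh}\mu$, and let $\nu_h$ be $e^{-1/10}\mu_h$ restricted to $Qh+4\alpha B$. By Markov's inequality, Lemma 4.1 applies with $\lambda=\frac43e^{1/10}<2$. So $\sigma(Q)\le4N_{1/10}$. Step 1 completes the proof. ∎

### C. Bounding the Gain

*Theorem 4.2:* Let $\tau>0$ and $0<\eta\le1-\tau$. An algorithm with overlap $1-\eta$ has error $\alpha\gtrsim\sigma(Q)/\eta$, with a constant depending only on $\tau$.

*Proof:* We may assume $\alpha<\infty$. First suppose $\eta\ge1/4$, and put $r=2\alpha/\tau$. By (2), $\Delta\le r$. Let $\mu_h=P_h$, and let $\nu_h$ be $\kappa_h$ restricted to $Qh+rB$. Markov's inequality gives $|\nu_h|\ge\tau/2$. Lemma 4.1 and (5), with $\theta=\ln(3/\tau)>1$, give $N_{3\theta}\le2r$. By Lemma 4.3, $\sigma(Q)\lesssim\alpha\le4\eta\alpha$.

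Now suppose $\eta<1/4$. Neighboring tables have output laws within total variation distance $\eta$. Let $g=\lfloor1/(2\eta)\rfloor\ge1/(3\eta)$, and let $q_i-q_j$ be a longest move. The laws for the tables $ge_i$ and $ge_j$ share mass at least $1/2$. So (2) gives $\Delta\le12\eta\alpha$.

In this case we truncate gradually. Put $r=12\alpha$ and

$$w_h(y)=\big[1-\|y-Qh\|/r\big]^+,\qquad\mu_h=w_hP_h,\qquad\nu_h=[w_h-\eta]^+\kappa_h.$$

For a neighbor $h'$ we have $w_{h'}\ge w_h-\Delta/r\ge w_h-\eta$, so $\nu_h\le\mu_{h'}$. Also $|\mu_h|\ge11/12$ and $|\mu_h|-|\nu_h|\le2\eta$. These imply $|\mu_h|\le(1+5\eta)|\nu_h|$.

Lemma 4.1 and (5), with $\theta=5\eta$, now give $N_{15\eta}\le r+\Delta/(5\eta)\le15\alpha$. By Lemma 4.3, $\sigma(Q)\lesssim\eta\alpha$. ∎

*Corollary 4.1:* For every workload and norm, $\mathrm{err}_\epsilon(Q)\asymp\sigma(Q)/\epsilon$. For $\delta\le1/2$, every $(\epsilon,\delta)$-pdp algorithm has error at least a constant times $\mathrm{err}_{\epsilon+\delta}(Q)$.

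*Proof:* Lemma 4.3 gives $\mathrm{err}_s(Q)\le N_s\lesssim\sigma(Q)/s$ for $s\le\bar\epsilon+1$. For the lower bounds, apply Theorem 4.2 with $\tau=e^{-\bar\epsilon}/2$ and $\eta=1-e^{-\epsilon}(1-\delta)\le\epsilon+\delta$, taking $\delta=0$ in the pure case. ∎

## V. Revisiting the Domain

Definition 1 permits a different exceptional event for each move. It can therefore do better than Definition 2 when there are many moves. We now determine how much better.

### A. Removing the Failure Probability

A sum of independent noises can hide a move in any of its terms, so the failure probability falls exponentially with the number of terms.

*Lemma 5.1:* Let $\mu$ be $(s,\delta_1)$-smooth with $\delta_1<1/2$. The sum of $j$ independent copies is $\big(s+\ln2,\ (4\delta_1(1-\delta_1))^{j/2}\big)$-smooth.

*Proof:* Fix $a\in A$ and put $\mu'=\mu\wedge e^sT_{-a}\mu$. Then $T_a\mu'\le e^s\mu$, and $|\mu'|\ge1-\delta_1$ by (3). Draw each term from the decomposition $\mu=\mu'+(\mu-\mu')$, and call it *good* if it comes from $\mu'$.

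Let $W$ be the sum. For each $i$, we have $\Pr(W+a\in Y,\ \text{term }i\text{ is good})\le e^s\Pr(W\in Y)$. Summing over $i$ and dividing by $j/2$ gives

$$\Pr(W+a\in Y,\ \text{at least half the terms are good})\le2e^s\Pr(W\in Y).$$

By the Chernoff bound, fewer than half are good with probability at most $(4\delta_1(1-\delta_1))^{j/2}$. ∎

*Theorem 5.1:* For every workload on $k$ cells, every norm, and $0<\delta\le\min\{\epsilon^2,1/4\}$,

$$\mathrm{err}_\epsilon(Q)\lesssim\Big(1+\frac{\ln k}{\ln(1/\delta)}\Big)\,\mathrm{err}_{\epsilon,\delta}(Q).$$

*Proof:* Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private with error $\alpha$. As in [12], we duplicate rows. With $g=\lceil1/(4\epsilon)\rceil$, the algorithm $h\mapsto\mathcal A(gh)/g$ has error at most $4\epsilon\alpha$. Applying Definition 1 along $g$ steps shows that it has parameters $(g\epsilon,\ ge^{(g-1)\epsilon}\delta)$.

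The first parameter is at most $\bar\epsilon+1$. The second is less than $\delta_1=\frac23\sqrt\delta\le\frac13$. Indeed, it equals $\delta\le\frac12\sqrt\delta$ when $g=1$, and it is at most $e^{1/4}\delta/(2\epsilon)<0.65\sqrt\delta$ when $g\ge2$. By Lemma 3.1 there is $(\bar\epsilon+1,\delta_1)$-smooth noise of cost at most $4\epsilon\alpha$.

Next,

$$4\delta_1(1-\delta_1)\le\min\{8/9,\ 3\sqrt\delta\}\le(8/9)^{10/11}(3\sqrt\delta)^{1/11}\le\delta^{1/22}.$$

Apply Lemma 5.1 with $j=\lceil44\ln(2k^2)/\ln(1/\delta)\rceil$. This gives a law $\omega$ of cost at most $4j\epsilon\alpha$ that is $(s,1/(2k^2))$-smooth, where $s=\bar\epsilon+1+\ln2$.

There are at most $k^2$ moves. By (3), the measure $e^{-s}\bigwedge_{a\in A}(\omega\wedge e^sT_a\omega)$ has mass at least $e^{-s}/2$, and it lies below every $T_a\omega$. Adding noise with law $\omega$ therefore has overlap $e^{-s}/2$. Theorem 4.2 gives $\sigma(Q)\lesssim j\epsilon\alpha$, and Corollary 4.1 finishes the proof. ∎

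### B. Shrinking the Domain

For the converse, we give pure protection to a small set of cells and spread the noise out as much as those constraints allow. If the set is well chosen, the same noise protects all other cells up to $\delta$.

Fix $\alpha>0$. For $S\subseteq[k]$, let $\mathcal C(S)$ be the convex set of probability densities on $\mathbb R^d$ that have cost at most $2\alpha$ and are $\epsilon$-smooth for the moves $q_i-q_j$ with $i,j\in S$. Let $\mathrm{Ent}$ denote differential entropy, and put $\Gamma(S)=\sup_{p\in\mathcal C(S)}\mathrm{Ent}(p)$. Algorithm 2 uses entropy as a potential, as in analyses of multiplicative weights [13]. Its choice of $S$ does not use the table.

> **Algorithm 2** Shrink_Domain
> **Require:** $\alpha,\xi>0$
> 1. Set $S=\emptyset$.
> 2. While some cells $i,j$ have $\Gamma(S\cup\{i,j\})<\Gamma(S)-\xi$, add them to $S$.
> 3. Choose $p\in\mathcal C(S)$ with $\mathrm{Ent}(p)\ge\Gamma(S)-\xi$.
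> 4. Return $Qh+Z$, where $Z$ has density $p$.

*Theorem 5.2:* Let $0<\delta<1$ and $t=\lceil6d(1+e^\epsilon)^2/\delta^2\rceil$. For every workload of $d$ queries and every norm,

$$\mathrm{err}_{\epsilon,\delta}(Q)\le2\max_{|S|\le2t}N_\epsilon(Q_S).$$

*Proof:* Run Algorithm 2 with any $\alpha>\max_{|S|\le2t}N_\epsilon(Q_S)$ and $\xi=2d/t$. Put $v=\mathrm{vol}(\alpha B)$.

We first bound the potential. We have $\int e^{-d\|z\|/\alpha}dz=(d!/d^d)\,v\le v$. By nonnegativity of relative entropy, every density of cost at most $2\alpha$ has entropy at most $\ln v+2d$.

If $|S|\le2t$, take $\epsilon$-smooth noise for $Q_S$ of cost at most $\alpha$, and add an independent uniform point of $\alpha B$. The resulting density lies in $\mathcal C(S)$ and is bounded by $1/v$. So $\Gamma(S)\ge\ln v$.

The loop therefore stops after at most $t-1$ rounds, since $t$ rounds would lower $\Gamma$ by more than $2d$.

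Now fix any cells $i,j$. By the stopping rule, some $p'\in\mathcal C(S\cup\{i,j\})$ has $\mathrm{Ent}(p')\ge\Gamma(S)-2\xi$. The midpoint $\bar p=(p+p')/2$ lies in $\mathcal C(S)$. Let $\rho$ be the total variation distance between $p$ and $p'$. Pinsker's inequality gives

$$\frac{\rho^2}2\le\frac{\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)}2=\mathrm{Ent}(\bar p)-\frac{\mathrm{Ent}(p)+\mathrm{Ent}(p')}2\le\frac{3\xi}2.$$

Hence $(1+e^\epsilon)\rho\le\delta$. For $a=q_i-q_j$ and any Borel $Y$,

$$T_ap(Y)\le T_ap'(Y)+\rho\le e^\epsilon p'(Y)+\rho\le e^\epsilon p(Y)+\delta.$$

So $p$ is $(\epsilon,\delta)$-smooth for the whole domain, and its cost is at most $2\alpha$. ∎

The subdomain in Theorem 5.2 has more than $1/\delta$ cells. Applying both theorems a second time removes the excess.

*Theorem 5.3:* For every workload of $d$ queries, every norm, and $0<\delta\le\min\{\epsilon^2,d^{-2},1/4\}$,

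$$\mathrm{err}_{\epsilon,\delta}(Q)\asymp\max_{|S|\le1/\delta}\mathrm{err}_\epsilon(Q_S)\asymp\frac1\epsilon\max_{|S|\le1/\delta}\sigma(Q_S).$$

*Proof:* The second equivalence is Corollary 4.1. Write $\sigma^*=\max_{|S|\le1/\delta}\sigma(Q_S)$.

An algorithm for $Q$ can be restricted to tables supported on $S$. For $|S|\le1/\delta$, Theorem 5.1 therefore gives $\mathrm{err}_\epsilon(Q_S)\lesssim\mathrm{err}_{\epsilon,\delta}(Q_S)\le\mathrm{err}_{\epsilon,\delta}(Q)$.

It remains to prove $\mathrm{err}_{\epsilon,\delta}(Q)\lesssim\sigma^*/\epsilon$. If $\delta>170^{-4}$, then $d\le170^2$. Applying (4) to the two cells of a longest move gives $\mathrm{err}_{\epsilon,\delta}(Q)\le d\Delta/\epsilon\lesssim\sigma^*/\epsilon$.

Suppose instead that $\delta\le170^{-4}$. By Theorem 5.2 and Lemma 4.3, there is a set $S$ with

$$|S|\lesssim d/\delta^2\le\delta^{-5/2}\qquad\text{and}\qquad\mathrm{err}_{\epsilon,\delta}(Q)\lesssim\sigma(Q_S)/\epsilon.$$

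Put $\delta'=\delta^{1/8}\le1/4$. Since $\ln|S|\lesssim\ln(1/\delta')$, Corollary 4.1 and Theorem 5.1 give $\sigma(Q_S)\lesssim\mathrm{err}_{1,\delta'}(Q_S)$.

Finally, apply Theorem 5.2 to $Q_S$ with parameters $(1,\delta')$. The subdomains that it uses have at most $170d/\delta'^2\le170\delta^{-3/4}\le1/\delta$ cells. By Lemma 4.3, $\mathrm{err}_{1,\delta'}(Q_S)\lesssim\sigma^*$. ∎

## VI. Applications and Examples

Theorem 5.1 transfers results in both directions. First, any design of correlated Gaussian noise yields a pure algorithm.

*Corollary 6.1:* Let $Q=UV$, where the columns of $V$ have Euclidean length at most 1, and let $G$ be a standard Gaussian vector. In every norm,

$$\mathrm{err}_\epsilon(Q)\lesssim\frac{\sqrt{\ln k}}\epsilon\,\mathbb E\|UG\|.$$

*Proof:* Adding Gaussian noise of standard deviation $O(\sqrt{\ln k})$ to each coordinate of $Vh$ is $(1/2,\,1/(2k))$-differentially private [14, Theorem A.1]. Multiply the result by $U$, and apply Theorem 5.1 and Corollary 4.1. ∎

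Second, the volume lower bound of Hardt and Talwar [4] extends to approximate privacy. A direct packing argument for this bound compares exponentially many tables and needs $\delta$ exponentially small in $d$. Here $\delta$ is compared only with the number of cells.

*Corollary 6.2:* Let $0<\delta\le\min\{\epsilon^2,1/4\}$ and $|S|\le1/\delta$. Let $K$ be the convex hull of $\{q_i-q_j:i,j\in S\}$. Then

$$\mathrm{err}_{\epsilon,\delta}(Q)\gtrsim\frac d\epsilon\Big(\frac{\mathrm{vol}\,K}{\mathrm{vol}\,B}\Big)^{1/d}.$$

*Proof:* Let $A$, $\Delta$ and $N_s$ refer to $Q_S$, and assume $\mathrm{vol}\,K>0$. For $s\le1$, take $s$-smooth noise of cost $\alpha\le2N_s$, and put $j=\lceil d/s\rceil$.

Each ball of radius $2\alpha$ centered in $jA$ has probability at least $e^{-sj}/2$. A maximal disjoint family of these balls thus has at most $2e^{sj}$ members, and doubling their radii covers $jA$. By Carathéodory's theorem and rounding coefficients down, each point of the dilate $j\cdot K$ is within $(d+1)\Delta$ of $jA$. Therefore

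$$j^d\,\mathrm{vol}\,K\le2e^{sj}\big(4\alpha+(d+1)\Delta\big)^d\,\mathrm{vol}\,B.$$

Take $d$-th roots, multiply by $s$, and let $s\to0$. Lemma 4.3 gives $d(\mathrm{vol}\,K/\mathrm{vol}\,B)^{1/d}\lesssim\sigma(Q_S)$. By Corollary 4.1 and Theorem 5.1, $\sigma(Q_S)\lesssim\epsilon\,\mathrm{err}_{\epsilon,\delta}(Q)$. ∎

The histogram of origin blocks, $Q=I_k$, shows the limits of our theorems.

*The factor in Theorem 5.1 is tight.* Use the maximum norm, with $\epsilon\le1$ and $k\ge16$. Truncated Laplace noise in each cell [15] is $(\epsilon,\delta)$-differentially private with error $O(\ln(1/\delta)/\epsilon)$.

Let $n=\lfloor\ln(k/4)/\epsilon\rfloor$. On the table $ne_i$, a pure algorithm with error below $n/4$ would land at distance less than $n/2$ from $ne_i$ with probability at least $1/2$. These $k$ events are disjoint, yet on the table $ne_1$ each would have probability at least $e^{-\epsilon n}/2\ge2/k$. So $\mathrm{err}_\epsilon(I_k)\gtrsim(\ln k)/\epsilon$.

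*Theorem 5.3 needs a condition relating $\delta$ to $d$.* Use the $\ell_1$ norm, with $\epsilon=1$ and $\delta\le1/4$. Pair up the cells and place one worker in a random cell of each pair. The output laws of neighbors share mass at least $e^{-1}(1-\delta)$. Applying the argument for (2) to each pair of coordinates and summing gives error $\Omega(k)$. Laplace noise has error at most $2/\delta$ on any subdomain of at most $1/\delta$ cells. Since $d=k$ here, (1) fails when $1/\delta=o(d)$.

## VII. Related Work

Probabilistic differential privacy and the idea of shrinking the domain come from [1]. That paper shrinks the domain by coarsening it with public data and by sampling empty cells. Algorithm 2 instead selects cells from the workload alone. Meiser [8] compares the pairwise probabilistic definition with Definition 1. Corollary 4.1 is consistent with the large improvement reported in [1], which concerns one particular synthesizer.

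Hardt and Talwar [4] began the study of optimal error for individual workloads. Their work and that of Bhaskara et al. [9] determine pure Euclidean error up to polylogarithmic factors. The closest earlier result is due to Nikolov, Talwar and Zhang [5]. They do the same for approximate privacy, treat small tables as well, and bound the Euclidean gap between the two definitions by polylogarithmic factors. Edmonds, Nikolov and Ullman [16] and Nikolov and Tang [17] sharpened the optimality of Gaussian factorization mechanisms, leaving a gap that depends on $\delta$. These works supply efficient algorithms, which ours does not.

Fingerprinting codes [18] give lower bounds for approximate privacy. Steinke and Ullman [12] found the dependence on $\delta$ for one-way marginals, and Lyu and Talwar [19] treated further families, including random queries. De [20] separated pure from approximate privacy. Lin et al. [21] convert approximate into pure privacy by post-processing, for general tasks, with $\delta$ exponentially small in the output dimension. For linear queries, Theorem 5.1 loses only a constant once $\delta\le\min\{\epsilon^2,1/4\}$ is at most a fixed negative power of the domain size.

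The sumset inequality is due to Plünnecke [6] and Petridis [7]. The identity in Step 2 of Lemma 4.3 is of the kind used to prove Marchaud's inequality in approximation theory. We are not aware of an earlier use of sumset growth to construct private algorithms.

## VIII. Conclusions

For linear queries on tables of unrestricted size, and in the parameter range of Theorem 5.3, a failure probability $\delta$ is worth as much as cutting the domain down to its hardest $1/\delta$ cells, up to a constant factor. If one failure event must cover all neighbors, as in [1], then $\delta\le1/2$ is worth at most a constant factor more than adding it to $\epsilon$.

Two questions remain open. Our lower bounds use tables with more rows than cells, and we do not know whether (1) holds for tables of a fixed small size, such as those for a single destination block. We also do not know whether the growth radius can be approximated, or the noise of Algorithms 1 and 2 sampled, in polynomial time.
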